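# A Dimension-Free Theory of Interpretable Approximations by Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that, whatever the data distribution, some shallow decision tree predicts a given classifier slightly better than chance. Must the classifier itself be a shallow tree? Bressan et al. (2024) showed that such a guarantee yields arbitrarily accurate trees of constant depth, but for halfspace splits their bound on the constant is at least the dimension. We remove the dimension. If every distribution on $\mathbb R^n$ admits a tree of depth $d$ with advantage $\gamma$ on a concept $c$, then $c$ equals, almost everywhere, one tree of depth $\mathrm{poly}(d/\gamma)$. Up to null sets, randomized and deterministic linear decision trees are therefore polynomially related, which extends Nisan's theorem from the Boolean cube to Euclidean space. The proof characterizes optimal depth, up to a polynomial, by an algebraic degree and the logarithm of the number of boundary hyperplanes. It also turns local explanations into global ones. If the predictions of a ReLU network with $\ell$ layers of width $w$ can each be certified by $C$ linear inequalities, then the network is almost everywhere a tree of depth $\mathrm{poly}(C)\,\ell\log(2w)$, in any input dimension.

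**Keywords:** interpretability, linear decision trees, query complexity, hyperplane arrangements

## 1 Introduction

A decision tree can stand in for an opaque model only if a person can follow its paths. The models that most need such a stand-in read thousands of features, so the trees of interest have depth far below the dimension of the data.

Bressan et al. (2024) developed a distribution-free theory of approximation by shallow trees. They found a collapse: if the splits form a VC class, a fixed advantage over random guessing at bounded depth implies arbitrary accuracy at constant depth. Their running example is the class of halfspaces in $\mathbb R^n$. For this class their constant, which comes from uniform convergence, is at least $n$. A tree of that depth can inspect every feature. It thus remains unclear whether the collapse occurs at the depths where trees are readable.

A second question concerns local explanations, which justify one prediction at a time by a short rule. As Bressan et al. point out, collecting these rules does not give a global interpretation, since every input may need its own. Could a neural network have a short explanation at each input and still be far from any shallow tree?

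We answer both questions for halfspace splits. Up to polynomial factors and null sets, the first answer is the following.

> **Weakly approximable by shallow trees = Equal to one shallow tree.**

No general argument about boosting or VC classes can prove this, because it becomes false when $\mathbb R^n$ is replaced by the unit ball. Our proof is geometric. It applies Boolean function theory in infinitesimal neighborhoods of points and assembles the results through the algebra of hyperplane arrangements. We study only the existence of trees, and we have not optimized the exponents.

### 1.1 Contributions

**A dimension-free collapse (Section 5).** Suppose that under every distribution some tree of depth $d$ has loss at most $\frac12-\gamma$ on $c$. We prove that a single tree of depth $\tilde O(d^{21}/\gamma^{18})$ equals $c$ almost everywhere. Beyond measurability, nothing is assumed about $c$.

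**Algebraic characterization (Section 6).** Let $k$ be the degree of $c$ as a polynomial in halfspace indicators, and let $N$ be the number of hyperplanes that carry its decision boundary. The optimal depth is at least $\max\{k,\log(N+1)\}$, and we show that it is at most polynomial in this quantity.

**From local explanations to global interpretations (Section 7).** If rules of length $C$ explain a dense set of predictions of a ReLU network with $\ell$ layers of width $w$, then the network is a tree of depth $\tilde O(C^{11})\cdot\ell\log(2w)$. The dependence on $\ell$ and $w$ is optimal.

Appendix C shows that the collapse theorem needs both the null set in its conclusion and the unrestricted domain in its hypothesis.

## 2 Related Work

Extracting trees from networks goes back at least to Craven and Shavlik (1995). Exact conversions of ReLU networks to trees with halfspace splits spend one level per neuron (e.g., Lee and Jaakkola, 2020). Vidal and Schiffer (2020) convert ensembles to single trees. Rules as local explanations were popularized by Ribeiro et al. (2018). Blanc et al. (2021) relate them to tree depth on the Boolean cube under the uniform distribution.

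On the cube, Nisan (1991) proved that the deterministic depth of a total function is at most cubic in its randomized depth. The exponent is now known to lie between $2$ (Ambainis et al., 2017) and $2.943$ (Kothari, 2026). Degree and certificate complexity are also polynomially related to depth (see Buhrman and de Wolf, 2002). Dafni et al. (2021) extend these relations to other finite domains.

For halfspace splits, Snir (1985) showed that randomization can reduce depth. Meyer auf der Heide (1985) simulated randomized depth $d$ by deterministic depth $O(d^2n)$. This simulation and the collapse of Bressan et al. are the closest predecessors of our main theorem. Both lose a factor of the dimension, and so do bounds from point location (Meiser, 1993; Kane et al., 2018; Hopkins et al., 2020). We know of no earlier polynomial bound that is independent of $n$.

We borrow several ideas. Reading a real decision tree as a Boolean one at infinitesimally separated scales, and bounding randomized depth by counting faces, come from Grigoriev et al. (1996a,b). The degree filtration of piecewise constant functions is due to Varchenko and Gelfand (1987). Building a tree by repeatedly destroying all monomials of top degree is an argument of Nisan and Smolensky (see Buhrman and de Wolf, 2002). Tsang et al. (2013) use a version of it for parity queries. Our Lemma 12, which makes that argument work over the reals, is in the spirit of the Sylvester–Gallai rank bound of Saxena and Seshadhri (2013). It uses the folklore halving argument for small teaching sets.

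## 3 Preliminaries and Notation

A *tree* is a finite binary decision tree on $\mathbb R^n$ whose splits are open or closed affine halfspaces and whose leaves have labels in $\{0,1\}$. A *concept* is a Borel set $c\subseteq\mathbb R^n$, identified with its indicator. The loss of $T$ under $P$ is $L_P(T,c)=\Pr_{x\sim P}(T(x)\ne c(x))$. Unless stated otherwise, distributions have densities, and functions that agree almost everywhere are identified. Logarithms are binary, $\tilde O(t)$ means $O(t\log^{O(1)}(2t))$, and all constants hidden in $O(\cdot)$ are absolute.

A *rule* of length $r$ is a nonempty intersection of $r$ open halfspaces. Its *normal space* is the span of their normals, which we view as linear forms. The *region* of a node of a tree is the intersection of the open halfspaces along its path. Nodes with empty regions are ignored.

A *flat* is a nonempty affine subspace $F$. Its normal space $W_F$ consists of the linear forms that are constant on $F$. If $K$ is a rule with normal space $U$, then

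$$W_F\cap U=\{0\}\quad\Longrightarrow\quad F\cap K\neq\emptyset. \tag{1}$$

Indeed, the values of the forms in $W_F$ and in $U$ can then be prescribed independently. So some point of $F$ agrees on $U$ with a given point of $K$.

An *arrangement* $\mathcal A$ is a finite set of hyperplanes, and its *cells* are the components of their complement. A function is *$\mathcal A$-piecewise constant* if it is constant on each cell. It is *polyhedral* if this holds for some $\mathcal A$. An *$\mathcal A$-polynomial* is a real polynomial in the indicators of halfspaces bounded by members of $\mathcal A$.

A hyperplane $H$ is a *wall* of a polyhedral concept $c$ if, in some ball centered on $H$, the concept coincides with a halfspace bounded by $H$. We write $N(c)$ for the number of walls. If $c$ is $\mathcal A$-piecewise constant, then $\mathcal A$ contains every wall. Conversely, $c$ is piecewise constant for the arrangement of its walls: a generic segment crosses the members of $\mathcal A$ one at a time, so along it $c$ changes only at walls.

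For $g\colon\{\pm1\}^n\to\mathbb R$, let $\deg(g)$ be the degree of its multilinear polynomial. For $\{0,1\}$-valued $g$, the *block sensitivity* $\mathrm{bs}(g)$ is the largest number of disjoint sets of coordinates such that, at one common input, flipping any one set changes $g$. By Huang (2019) and Nisan and Szegedy (1994), respectively,

$$\deg(g)\le \mathrm{bs}(g)^2,\qquad \mathrm{bs}(g)\le 2\deg(g)^2. \tag{2}$$

## 4 Weak, Exact, and Local Interpretability

We begin with the weakest and the strongest guarantees that trees can give.

**Definition 1 (Weak interpretability).** Let $d\ge1$ and $\gamma\in(0,\frac12]$. A concept $c$ is *$(d,\gamma)$-weakly interpretable* if for every distribution $P$ some tree $T$ of depth at most $d$ has $L_P(T,c)\le\frac12-\gamma$.

Since we consider only distributions with densities, this asks less than the corresponding condition of Bressan et al.

**Definition 2 (Exact depth and degree).** The *exact depth* $D(c)$ is the least depth of a tree equal to $c$ almost everywhere. The *degree* $\deg(c)$ is the least degree of a real polynomial in halfspace indicators equal to $c$ almost everywhere.

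**Definition 3 (Local complexity).** A rule is *pure* if $c$ is constant on it. The *local complexity* $C(c)$ is the least $r$ such that the pure rules of length at most $r$ cover a dense subset of $\mathbb R^n$.

The leaf regions of an exact tree are pure, and $c$ is the sum of the indicators of those labeled $1$. The tree also has a split on every wall. Hence

$$\max\{C(c),\ \deg(c),\ \log(N(c)+1)\}\le D(c). \tag{3}$$

None of the three quantities on the left controls $D(c)$ alone. A convex $m$-gon has local complexity at most $3$ and degree $2$, but it has $m$ walls. The positive orthant has only $n$ walls, but its exact depth is $n$. This last fact follows from the next construction, which links concepts to Boolean functions.

A *frame* $\Phi=(p;a_1,\dots,a_n)$ consists of a point and an ordered basis of linear forms. For $\sigma\in\{\pm1\}^n$ and $t>0$, let $x_\sigma(t)$ be the point with $a_i(x_\sigma(t)-p)=\sigma_it^i$ for all $i$. Consider a nonzero affine function $\alpha_0+\sum_i\alpha_ia_i(x-p)$. For small $t$, its sign at $x_\sigma(t)$ is that of the first nonzero term among $\alpha_0,\alpha_1\sigma_1,\dots,\alpha_n\sigma_n$. So $x_\sigma(t)$ eventually stays in one cell of any given arrangement.

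**Definition 4 (Germs).** The *germ* of a polyhedral function $f$ at $\Phi$ is the function $f^\Phi\colon\{\pm1\}^n\to\mathbb R$ that maps $\sigma$ to the value of $f$ on the cell containing $x_\sigma(t)$ for small $t$. For a polyhedral concept we set $\mathrm{bs}(c)=\max_\Phi \mathrm{bs}(c^\Phi)$.

Taking germs preserves sums and products, and $f^\Phi$ depends only on $f$ near $p$. The *leading index* of a nonzero form $\sum_i\alpha_ia_i$ is the least $i$ with $\alpha_i\ne0$. The germ of a halfspace is constant if its boundary misses $p$. Otherwise it depends only on $\sigma_i$, where $i$ is the leading index of the normal. Let $\mathrm{lead}(W)$ be the set of leading indices of the nonzero forms in a space $W$. By Gaussian elimination it has $\dim W$ elements. These observations give three facts.

- **(G1)** If $f$ agrees near $p$ with a polynomial of degree $q$ in halfspace indicators, then $\deg(f^\Phi)\le q$.
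- **(G2)** If $f$ agrees near $p$ with a function of halfspace indicators whose normals lie in $W$, then $f^\Phi$ depends only on the variables in $\mathrm{lead}(W)$.
- **(G3)** There is $\tau>0$ such that, for every $\sigma$, we have $f=f^\Phi(\sigma)$ on the open set where the numbers $t_0=1$ and $t_i=\sigma_ia_i(x-p)$ satisfy $0<t_i<\tau t_{i-1}$ for all $i\ge1$.

The germ of a tree of depth $d$ is a Boolean decision tree of depth at most $d$. Consequently, if $c(x)=g(\mathrm{sign}\,x_1,\dots,\mathrm{sign}\,x_n)$, then $D(c)$ is exactly the decision tree depth of $g$.

## 5 A Dimension-Free Collapse

We can now state the main theorem.

**Theorem 5 (Dimension-free collapse).** *For every $n$, every $(d,\gamma)$-weakly interpretable concept $c\subseteq\mathbb R^n$ satisfies*

$$D(c)=\tilde O\big(d^{21}/\gamma^{18}\big).$$

The resulting tree depends on neither the distribution nor the accuracy. The theorem applies whenever a random tree of depth $d$ is correct with probability at least $\frac12+\gamma$ at almost every point, since averaging then gives Definition 1. In particular, a forest of any size that votes with such a margin can be replaced by one tree of depth $\mathrm{poly}(d/\gamma)$.

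Applied to $g(\mathrm{sign}\,x_1,\dots,\mathrm{sign}\,x_n)$, the theorem recovers Nisan's with a larger exponent. The same embedding and the separation of Ambainis et al. (2017) show that the exponent of $d$ cannot be less than $2$.

The proof uses weak interpretability against two kinds of distributions. The first concentrates near the walls and shows that they are few. The second spreads over many scales around a point and shows that every germ has low block sensitivity. Theorem 6, proved in the next section, converts these two facts into a tree.

**Proof of Theorem 5.** We may assume that $c$ is not constant.

*Step 1: $c$ is polyhedral.* We use the following result, which is case (b) in the proof of the trichotomy of Bressan et al. (2024). Let the splits form a VC class on a domain $X_0$, and let $\gamma'>0$. Suppose every distribution on $X_0$, with or without a density, admits a tree of depth at most $d$ and loss at most $\frac12-\gamma'$. Then there is $\kappa$ such that every such distribution admits trees of depth at most $\kappa$ and arbitrarily small loss.

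Let $X_0$ be the set of points $x$ at which $c$ has Lebesgue density $c(x)$. Its complement is null. Take any distribution $P$ on $X_0$, possibly without a density. Draw $x\sim P$, and independently draw $u$ uniformly from the unit ball. For small $\delta$, dominated convergence gives $\Pr(c(x+\delta u)\ne c(x))\le\gamma/2$. The law of $x+\delta u$ has a density, so some tree $T$ of depth at most $d$ satisfies

$$\Pr\big(T(x+\delta u)\neq c(x)\big)\le\tfrac12-\tfrac\gamma2 .$$

Fixing the best $u$ gives a translate of $T$ with this loss under $P$.

The quoted result now gives trees of bounded depth whose Gaussian losses tend to $0$. Pass to a subsequence with a common shape and common labels, in which the normalized coefficient vectors of all splits converge. Each split converges almost everywhere to a halfspace or a constant. Hence $c$ equals a finite tree almost everywhere.

*Step 2: $N(c)\le(2^d-1)/(2\gamma)$.* Let $H_1,\dots,H_N$ be the walls, with unit normals $\nu_1,\dots,\nu_N$. For each $j$ take a ball witnessing that $H_j$ is a wall. Let $Z_j$ be the intersection of $H_j$ with the concentric ball of half the radius. Draw $j$, $y\in Z_j$, $s\in(0,\delta)$ and a sign uniformly, and output $y\pm s\nu_j$. This distribution has a density. For small $\delta$, the two points $y\pm s\nu_j$ almost surely have different labels. A tree errs on one of them unless one of its hyperplanes passes within distance $\delta$ of $y$.

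For a hyperplane $G$, let $\pi_j(G,\delta)$ be the fraction of $Z_j$ within distance $\delta$ of $G$. We claim that

$$\sup_G\sum_j\pi_j(G,\delta)\le1+o(1)\qquad\text{as }\delta\to0 .$$

Otherwise there are $\delta_m\to0$ and hyperplanes $G_m$ whose sums exceed $1$ by a fixed amount. The $G_m$ all meet a bounded set, so a subsequence converges to a hyperplane $G$. Along it, $\pi_j(G_m,\delta_m)\to0$ whenever $H_j\ne G$. This holds for all but at most one $j$, a contradiction.

A tree of depth $d$ has at most $2^d-1$ splits. Letting $\delta\to0$ gives $\frac12-\gamma\ge\frac12\big(1-\frac{2^d-1}{N}\big)$, as required.

*Step 3: $\mathrm{bs}(c)\le d/(2\gamma)$.* Let $c^\Phi$ have $b$ disjoint sensitive blocks at $\sigma^*$. We may assume $b>d$. Let $\sigma=\sigma^*$ with probability $\frac12$, and otherwise obtain $\sigma$ by flipping a uniformly chosen block. Independently draw $\theta_1,\dots,\theta_n$ uniformly from $[\Lambda,2\Lambda]$, and put $t_0=1$ and $t_i=e^{-\theta_i}t_{i-1}$. Output the point $x$ with $a_i(x-p)=\sigma_it_i$. This distribution has a density. For large $\Lambda$, (G3) gives $c(x)=c^\Phi(\sigma)$ almost surely.

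A split tests the sign of an expression $\alpha_0t_0+\sum_i\alpha_i\sigma_it_i$. Take $i<j$ with $\alpha_i\alpha_j\ne0$, and condition on all the $\theta$'s except $\theta_j$. Then $|\alpha_i|t_i$ and $|\alpha_j|t_j$ are within a factor $n+1$ of each other with probability at most $2\ln(n+1)/\Lambda$. So with probability $1-o(1)$ as $\Lambda\to\infty$, every split has one term that dominates the sum of the others. The $o(1)$ is uniform over trees of depth at most $d$.

For such $t$ the tree acts on $\sigma$ as a Boolean decision tree of depth at most $d$. On input $\sigma^*$ it reads from at most $d$ blocks, so its conditional loss is at least $\frac12(1-d/b)$. Letting $\Lambda\to\infty$ gives $b\le d/(2\gamma)$.

*Conclusion.* Theorem 6 gives $D(c)=\tilde O\big(\mathrm{bs}(c)^{18}\log^3(N(c)+1)\big)$. By Step 2, $\log(N(c)+1)\le d+\log(1/\gamma)$. Together with Step 3 this proves the claim. ∎

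## 6 Algebraic Characterization

This section shows that degree and the number of walls are the only obstacles to a shallow tree.

**Theorem 6 (Algebraic characterization of exact depth).** *Let $c$ be a nonconstant polyhedral concept. Put $k=\deg(c)$, $b=\mathrm{bs}(c)$ and $\lambda=\log(N(c)+1)$. Then $k\le b^2$, $b\le2k^2$, and*

$$\max\{k,\lambda\}\le D(c)=\tilde O\big(k^8b^2\lambda^3\big).$$

*In particular, $D(c)=\tilde O(k^{12}\lambda^3)$.*

For example, a concept that is a real linear combination of $s$ rules of length at most $k$ has at most $sk$ walls. It is therefore a tree of depth $\mathrm{poly}(k,\log s)$.

We need two known tools, whose proofs we include in Appendices A and B. The first is a form of the theorem of Varchenko and Gelfand (1987). The second follows the point location method of Kane et al. (2018) and Hopkins et al. (2020).

**Lemma 7.** *If $f$ is $\mathcal A$-piecewise constant and all its germs have degree at most $q$, then $f$ is an $\mathcal A$-polynomial of degree at most $q$.*

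**Lemma 8.** *Let $M$ hyperplanes have normals in a space $V$ of dimension at most $\Delta$. There is a tree of depth $O(\Delta^2\log(2\Delta)\log(2M))$, with all normals in $V$, whose leaf regions meet none of these hyperplanes.*

From now on $\mathcal A$ is the arrangement of walls of $c$. By (G1) and Lemma 7, $k=\max_\Phi\deg(c^\Phi)$, and $c$ is an $\mathcal A$-polynomial of degree $k$. The plan is to lower this degree by splitting. The next two lemmas identify what a region must avoid for the degree to drop.

**Lemma 9.** *Let $K$ be a rule and let $h_1,\dots,h_q$ be halfspace indicators. Suppose their normals are dependent, or their boundaries have no common point in $K$. Then $h_1\cdots h_q$ agrees on $K$ with a polynomial of degree less than $q$ in $h_1,\dots,h_q$.*

**Proof.** Map $K$ to $\mathbb R^q$ by the affine functions defining the halfspaces. In both cases the image is convex and does not contain $0$ in its interior. It therefore lies in a closed halfspace bounded by a hyperplane through $0$, and so it misses an open orthant. Thus some product of $q$ factors, the $i$-th being $h_i$ or $1-h_i$, vanishes on $K$. Expanding this product proves the claim. ∎

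**Lemma 10 (Leading flats).** *Suppose $c$ agrees on a rule $K$ with an $\mathcal A$-polynomial of degree at most $q$, where $q\ge1$. Then*

$$c=g+\sum_{F\in\mathcal F}f_F\qquad\text{on }K, \tag{4}$$

*where $g$ is an $\mathcal A$-polynomial of degree less than $q$, and $\mathcal F$ is a set of at most $N(c)^q$ flats of codimension $q$ that meet $K$. Moreover, for each $F\in\mathcal F$:*

1. *$f_F$ is a linear combination of $\mathcal A$-monomials of degree $q$ whose hyperplanes intersect exactly in $F$.*
2. *$W_F$ has an ordered basis $B_F$ such that $\deg(f_F^\Phi)=q$ for every frame $\Phi$ that is based on $F$ and contains $B_F$, in order, in consecutive positions.*

**Proof.** Move into $g$ all monomials of degree less than $q$, and all those that Lemma 9 reduces. Group the others by the intersection $F$ of their hyperplanes. This gives everything except item 2.

Fix $p\in F$. Then $f_F(x)$ depends only on the class of $x-p$ modulo the direction space of $F$. It thus induces a function $\bar f$ on a $q$-dimensional space. This function is piecewise constant for hyperplanes through the origin, namely the images of the members of $\mathcal A$ that contain $F$.

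If all germs of $\bar f$ have degree less than $q$, use Lemma 7 to move $f_F$ into $g$, and delete $F$. Otherwise some germ has degree $q$. Its base point is the origin by (G2), because near any $y\ne0$ only normals that vanish on $y$ matter. Let $B_F$ be the basis of its frame.

If $B_F$ occupies positions $i+1,\dots,i+q$ of a frame based on $F$, then its forms take the values $t^i(\sigma_{i+1}t,\dots,\sigma_{i+q}t^q)$ at $x_\sigma(t)-p$. Since $\bar f$ is invariant under positive scaling, we obtain the same germ of degree $q$. ∎

We call the members of $\mathcal F$ the *leading flats* of the decomposition. They describe the top-degree part of $c^\Phi$ for any frame based at a point $p\in K$. By (G1), $g$ contributes nothing in degree $q$. If $p\notin F$, then $f_F$ contributes nothing either, because each of its monomials has a factor that is constant near $p$. Hence, by (G2),

$$c^\Phi=\sum_{F\in\mathcal F:\ p\in F}\beta_F^\Phi\prod_{i\in\mathrm{lead}(W_F)}\sigma_i\ +\ \text{terms of degree less than }q. \tag{5}$$

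Here $\beta_F^\Phi\ne0$ whenever $B_F$ occupies consecutive positions of $\Phi$. In particular:

$$\text{if }p\in K\text{ lies on exactly one leading flat, then some germ of }c\text{ at }p\text{ has degree }q. \tag{6}$$

Say that a space $V$ of linear forms *hits* $\mathcal F$ if $V\cap W_F\ne\{0\}$ for all $F\in\mathcal F$. Small hitting spaces yield shallow trees.

**Lemma 11 (Degree reduction).** *Let $h,M\ge1$. Suppose that the following holds for every rule $K$ whose normal space $U$ has dimension at most $kh$, and every decomposition (4) on $K$ with $q\le k$: we have $|\mathcal F|\le M$, and some space $V\supseteq U$ with $\dim V\le\dim U+h$ hits $\mathcal F$. Then*

$$D(c)=O\big(k^3h^2\log(2kh)\log(2M)\big).$$

**Proof.** We grow a tree in phases $q=k,k-1,\dots,1$. At the start of phase $q$, every leaf region $K$ has two properties: its normal space has dimension at most $(k-q)h$, and $c$ agrees on $K$ with an $\mathcal A$-polynomial of degree at most $q$. Both hold initially for $K=\mathbb R^n$.

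At a leaf region $K$, take a decomposition (4). If $\mathcal F$ is empty, leave $K$ unchanged. Otherwise take $V$ from the hypothesis. Each $F\in\mathcal F$ lies in a hyperplane with normal in $V$. Attach the tree of Lemma 8 for these hyperplanes, with $\Delta=kh$.

Every new region has its normal space inside $V$ and misses all leading flats. By Lemma 9, each $f_F$ agrees there with an $\mathcal A$-polynomial of degree less than $q$. This restores both properties. After $k$ phases $c$ is constant on each leaf region, and we label the leaves accordingly. ∎

It remains to find hitting spaces. On the cube, disjoint monomials of top degree give disjoint sensitive blocks. The analogous statement for leading flats with independent normal spaces is false, because terms of (5) can cancel. For instance,

$$\mathbb 1[x_1>0]+\mathbb 1[x_2>0]-\mathbb 1[x_1+x_2>0]$$

is a concept with two independent leading lines and block sensitivity $1$. The key lemma says that cancellation costs only a logarithmic factor.

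**Lemma 12 (Few leading flats are independent).** *Consider a decomposition (4) on a rule $K$ with normal space $U$. Let $F_1,\dots,F_r\in\mathcal F$, with $r\ge1$, be such that the sum $U+W_{F_1}+\dots+W_{F_r}$ is direct. Then $r\le b\,(1+\log|\mathcal F|)$.*

**Proof.** Write $W_i=W_{F_i}$, and $W_I=\bigoplus_{i\in I}W_i$ for $I\subseteq\{1,\dots,r\}$. The intersection of the $F_i$ is a flat with normal space $\bigoplus_iW_i$. By (1) it contains a point $p\in K$. Let $\mathcal W$ be the set of normal spaces of the leading flats through $p$. Distinct flats through $p$ have distinct normal spaces.

*Isolating one flat.* We claim that for every nonempty $I$ there are $I'\subsetneq I$ and $W\in\mathcal W$ such that:

- $|I\setminus I'|\le1+\log|\mathcal F|$;
- $W\subseteq W_I$ and $W\cap W_{I'}=\{0\}$;
- $W$ is the only member of $\mathcal W$ that complements $W_{I'}$ in $W\oplus W_{I'}$.

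Pick $i_0\in I$ and let $J=I\setminus\{i_0\}$. Let $\mathcal G$ consist of the members of $\mathcal W$ that complement $W_J$ in $W_I$. It contains $W_{i_0}$. Each $W\in\mathcal G$ is the graph $\{a+A^W(a):a\in W_{i_0}\}$ of a unique linear map $A^W\colon W_{i_0}\to W_J$. Denote the components of this map by $A^W_j\colon W_{i_0}\to W_j$ for $j\in J$.

While at least two members of $\mathcal G$ remain, choose $j$ such that their $j$-th components are not all equal. Keep a smallest nonempty class of members with equal $j$-th component. Each step at least halves the number of members. We end with one member $W$ and a set $S$ of at most $\log|\mathcal F|$ indices, such that no other member of $\mathcal G$ agrees with $W$ in all the components in $S$.

Put $I'=J\setminus S$. The first two properties are clear. Suppose $W'\in\mathcal W$ satisfies $W'\oplus W_{I'}=W\oplus W_{I'}$. Adding $W_J$ to both sides gives $W'+W_J=W_I$, so $W'\in\mathcal G$ by counting dimensions. Moreover, $A^{W'}-A^W$ takes values in $W_{I'}$. Thus $W'$ agrees with $W$ on $S$, and $W'=W$. This proves the claim.

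*Building a frame.* Apply the claim repeatedly, starting from $\{1,\dots,r\}$ and replacing $I$ by $I'$, until the set is empty. This takes $m\ge r/(1+\log|\mathcal F|)$ steps. Let $W^{(s)}$ be the space selected at step $s$. Let $V_s^-$ be the space $W_{I'}$ of that step, and put $V_s^+=W^{(s)}\oplus V_s^-$. Then

$$V_1^+\supset V_1^-\supseteq V_2^+\supset V_2^-\supseteq\dots\supseteq V_m^+\supset V_m^- .$$

Construct an ordered basis of linear forms from last to first, so that every space in this chain is spanned by a final segment. To pass from $V_s^-$ to $V_s^+$, use the basis $B_F$ of the leading flat $F\ni p$ with $W_F=W^{(s)}$. Call its positions $Q_s$. Let $\Phi$ be the resulting frame at $p$.

*Finding sensitive blocks.* Suppose $W'\in\mathcal W$ has $\mathrm{lead}(W')=Q_s$. Then $W'\subseteq V_s^+$ and $W'\cap V_s^-=\{0\}$, so $W'=W^{(s)}$ by the claim. Exactly one flat therefore contributes to the monomial $\prod_{i\in Q_s}\sigma_i$ in (5), and its coefficient is nonzero.

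Thus $c^\Phi$ has degree $q$ and contains $m$ monomials of degree $q$ on disjoint sets of variables. Take any input and fix the variables outside $Q_s$ to their values in it. This leaves the coefficient of $\prod_{i\in Q_s}\sigma_i$ unchanged, so the restricted function is not constant. Hence each $Q_s$ contains a sensitive block at that input, and $m\le b$. ∎

**Proof of Theorem 6.** The inequalities between $k$ and $b$ follow from (2) applied to all germs. The lower bound on $D(c)$ is (3).

For the upper bound, take any decomposition (4) with $q\le k$. Choose a maximal family of leading flats for which $V=U+W_{F_1}+\dots+W_{F_r}$ is a direct sum. By maximality $V$ hits $\mathcal F$. By Lemma 12,

$$\dim V-\dim U\le kb\,(1+k\log N(c))\le2k^2b\lambda .$$

Apply Lemma 11 with $h=2k^2b\lambda$ and $M=N(c)^k$. ∎

## 7 From Local Explanations to Global Interpretations

We now turn to neural networks. Consider a ReLU network with $\ell\ge1$ hidden layers of at most $w$ units each. Every pre-activation, and the output $\phi$, is an affine function of the input and of the units in earlier layers. The network computes the concept $\{\phi>0\}$.

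**Theorem 13 (Local explanations yield global trees).** *Let $c\subseteq\mathbb R^n$ be a nonconstant polyhedral concept and let $C=C(c)$. Then*

$$C\le D(c)=\tilde O(C^{10})\cdot\log(N(c)+1).$$

*If $c$ is computed by a ReLU network with $\ell$ hidden layers of width at most $w$, then also*

$$D(c)=\tilde O(C^{11})\cdot\ell\log(2w).$$

The theorem does not bound the number of local rules, and it does not require them to fit together. The factor $\ell\log w$ is needed even for $n=1$, by the sawtooth construction (see Telgarsky, 2016). Composing $\ell$ zigzag maps of $[0,1]$ with $w$ pieces each, and thresholding at $\frac12$, gives $C\le2$ and at least $w^\ell$ walls.

Here the hitting spaces will come directly from pure rules. We first bound the degree and the number of leading flats.

**Lemma 14.** *Every polyhedral concept satisfies $\mathrm{bs}(c)\le16\,C(c)$.*

**Proof.** Suppose $c^\Phi$ has disjoint sensitive blocks $B_1,\dots,B_b$ at $\sigma$, where $b>16\,C(c)$. Fix a small $t$ and use the coordinates $y_i=a_i(x-p)/t^i$. By (G3), for every $\rho\in\{\pm1\}^n$ the concept equals $c^\Phi(\rho)$ on the box

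$$Y_\rho=\{y:\ \tfrac13<\rho_iy_i<3\text{ for all }i\}.$$

By density, some pure rule $R$ of length at most $C(c)$ contains a point $y$ with $0.9<\sigma_iy_i<1.1$ for all $i$.

For $\alpha\in\mathbb R^b$, obtain $y(\alpha)$ from $y$ by multiplying the coordinates in each $B_j$ by $1-2\alpha_j$. The vectors $\alpha$ for which all normals of $R$ vanish on $y(\alpha)-y$ form a subspace $L$ of codimension at most $C(c)$. The orthogonal projection $\Pi$ onto $L^\perp$ has trace at most $C(c)$. So $\|\Pi e_j\|\le\frac14$ for some $j$.

Take $\alpha=e_j-\Pi e_j\in L$. The multiplier of $B_j$ lies in $[-\frac32,-\frac12]$, and all other multipliers lie in $[\frac12,\frac32]$. Thus $y(\alpha)\in R\cap Y_\rho$, where $\rho$ is $\sigma$ with $B_j$ flipped. The open set $R$ now meets two open boxes with different labels, which contradicts its purity. ∎

**Lemma 15.** *Let $c$ be computed by a ReLU network as above. Then $c$ is polyhedral. Every decomposition (4) on a rule $K$ with normal space $U$ satisfies*

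$$|\mathcal F|\le3\,(2w+1)^{\ell(\dim U+q)}.$$

**Proof.** The *pattern* of a point lists the signs, in $\{-,0,+\}$, of all pre-activations and of $\phi$. Let $\xi$ be a pattern that occurs, and let $z$ be a pre-activation or $\phi$. Define an affine function $z^\xi$ by replacing each earlier ReLU with the identity if its sign in $\xi$ is $+$, and with zero otherwise. By induction on layers, $x$ has pattern $\xi$ exactly when $\mathrm{sign}\,z^\xi(x)=\xi_z$ for all $z$. So $c$ is a Boolean combination of halfspaces, and the points with pattern $\xi$ lie in the flat

$$E_\xi=\{x:\ z^\xi(x)=0\text{ whenever }\xi_z=0\}.$$

*Germs at a point $p$ with pattern $\xi$ have degree at most $\mathrm{codim}\,E_\xi$.* Let $x$ be near $p$, and let $u$ be small and parallel to $E_\xi$. By induction on layers,

$$z(x+u)-z(x)=z^\xi(p+u)-z^\xi(p)\qquad\text{for all }z .$$

Indeed, units with $\xi_z\ne0$ keep their sign near $p$. For units with $\xi_z=0$ the right side vanishes, so their output does not change. The same two cases for $\phi$ give $c(x+u)=c(x)$. Near $p$, therefore, $c$ equals its composition with an affine projection along $E_\xi$ that fixes $p$. This composition is a Boolean combination of halfspaces with normals in $W_{E_\xi}$, and (G2) applies.

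*Leading flats have distinct patterns.* Call $p\in F\cap K$ *typical* for $F\in\mathcal F$ if it lies on no other leading flat, and on no $E_\xi$ that fails to contain $F$. This excludes only finitely many proper subflats of $F$. If a typical point has pattern $\xi$, then $E_\xi\supseteq F$. By (6) and the previous paragraph, $\mathrm{codim}\,E_\xi\ge q$. Hence $E_\xi=F$, and the pattern determines $F$.

*One small flat sees all these patterns.* Let $S$ be a generic linear subspace of dimension $j=\min\{n,\dim U+q\}$. Then no nonzero form in any $U+W_F$ vanishes on $S$. On each translate $x+S$, these forms can therefore match their values at a point of $F\cap K$. So $x+S$ meets $F\cap K$, in a relatively open subset of $(x+S)\cap F$.

Let $F'$ be a proper subflat of $F$, and suppose $(x+S)\cap F\subseteq F'$. Then $x\in F'+S$, and $S$ meets the direction spaces of $F$ and $F'$ in the same subspace. The latter forces $\dim(F'+S)<n$. Such points $x$ thus form a null set.

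It follows that, for almost every $x$, the flat $x+S$ contains a typical point of every leading flat. Finally, $w$ affine functions on $\mathbb R^j$ have at most $\sum_{i\le j}2^i\binom wi\le(2w+1)^j$ sign vectors. Counting layer by layer, at most $3(2w+1)^{j\ell}$ patterns occur on $x+S$. ∎

**Proof of Theorem 13.** The lower bound is (3). By Theorem 6 and Lemma 14, $k=\deg(c)\le256\,C^2$.

Consider a decomposition (4) on a rule $K$ with normal space $U$. By density, some pure rule $R$ of length at most $C$ meets $K$. Let $V$ be the normal space of $K\cap R$. Then $V\supseteq U$ and $\dim V\le\dim U+C$.

We claim that $V$ hits $\mathcal F$. If $V\cap W_F=\{0\}$, then by (1) the flat $F$ meets the open set $K\cap R$. It does so at some point that lies on no other leading flat. By (6), some germ at that point has degree $q\ge1$. This is impossible because $c$ is constant on $R$.

Lemma 11 with $h=C$ now gives $D(c)=\tilde O(C^8)\cdot\log(2M)$. In general we take $M=N(c)^k$, which proves the first bound. For a network, Lemma 15 with $\dim U+q\le kC+k$ allows $\log(2M)=O(C^3\ell\log(2w))$, which proves the second. ∎

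## References

A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha, and J. Smotrovs. Separations in query complexity based on pointer functions. *Journal of the ACM*, 64(5), 2017.

G. Blanc, J. Lange, and L.-Y. Tan. Provably efficient, succinct, and precise explanations. In *NeurIPS*, 2021.

M. Bressan, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. A theory of interpretable approximations. In *COLT*, 2024. arXiv:2406.10529.

H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288(1), 2002.

M. Craven and J. Shavlik. Extracting tree-structured representations of trained networks. In *NIPS*, 1995.

N. Dafni, Y. Filmus, N. Lifshitz, N. Lindzey, and M. Vinyals. Complexity measures on the symmetric group and beyond. In *ITCS*, 2021.

D. Grigoriev, M. Karpinski, F. Meyer auf der Heide, and R. Smolensky. A lower bound for randomized algebraic decision trees. In *STOC*, 1996a.

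D. Grigoriev, M. Karpinski, and R. Smolensky. Randomization and the computational power of analytic and algebraic decision trees. *Computational Complexity*, 6, 1996b.

M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. In *FOCS*, 2020. arXiv:2004.11380.

H. Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Annals of Mathematics*, 190(3), 2019.

D. Kane, S. Lovett, and S. Moran. Generalized comparison trees for point-location problems. In *ICALP*, 2018.

R. Kothari. Deterministic vs. randomized query complexity. arXiv:2612.04325, 2026.

G.-H. Lee and T. Jaakkola. Oblique decision trees from derivatives of ReLU networks. In *ICLR*, 2020.

S. Meiser. Point location in arrangements of hyperplanes. *Information and Computation*, 106(2), 1993.

F. Meyer auf der Heide. Simulating probabilistic by deterministic algebraic computation trees. *Theoretical Computer Science*, 41, 1985.

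N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 20(6), 1991.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

M. T. Ribeiro, S. Singh, and C. Guestrin. Anchors: high-precision model-agnostic explanations. In *AAAI*, 2018.

N. Saxena and C. Seshadhri. From Sylvester–Gallai configurations to rank bounds: improved blackbox identity test for depth-3 circuits. *Journal of the ACM*, 60(5), 2013.

M. Snir. Lower bounds on probabilistic linear decision trees. *Theoretical Computer Science*, 38, 1985.

M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

H. Y. Tsang, C. H. Wong, N. Xie, and S. Zhang. Fourier sparsity, spectral norm, and the log-rank conjecture. In *FOCS*, 2013.

A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications*, 21(4), 1987.

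T. Vidal and M. Schiffer. Born-again tree ensembles. In *ICML*, 2020.

## Appendix A. Degree Is Determined by Germs

**Proof of Lemma 7.** We allow $q=-1$, the degree of the zero function. That case is immediate from the germs at points inside cells. For $q\ge0$ we use induction on $n$, and then on $|\mathcal A|$. If $\mathcal A$ is empty, which includes the case $n=0$, then $f$ is constant.

Otherwise pick $H=\{a=\beta\}\in\mathcal A$ and a vector $v$ with $a(v)=1$. Let $\mathcal A'=\mathcal A\setminus\{H\}$, and let $\mathcal A''$ be the arrangement that $\mathcal A'$ induces on $H$. Take the representative of $f$ that is constant on cells. Its jump across $H$,

$$g(y)=\lim_{s\downarrow0}\big(f(y+sv)-f(y-sv)\big),$$

is an $\mathcal A''$-piecewise constant function on $H$.

Let $\Psi$ be a frame of $H$, with points $y_\sigma(t)$. Extend its forms so that they vanish on $v$, and append $a$. This gives a frame $\Phi$ of $\mathbb R^n$ whose points are $y_\sigma(t)\pm t^nv$. An affine function defining a member of $\mathcal A'$ does not vanish identically on $H$. Its absolute value at $y_\sigma(t)$ is therefore at least a constant times $t^{n-1}$ for small $t$. So no member of $\mathcal A'$ meets the segment between $y_\sigma(t)\pm t^nv$, and

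$$g^\Psi(\sigma)=f^\Phi(\sigma,1)-f^\Phi(\sigma,-1).$$

Hence all germs of $g$ have degree at most $q-1$.

By induction, $g$ is the restriction to $H$ of an $\mathcal A'$-polynomial $\psi$ of degree at most $q-1$. The function $f-\mathbb 1[a>\beta]\,\psi$ has no jump across $H$, so it is $\mathcal A'$-piecewise constant. By (G1) its germs have degree at most $q$. Induction on $|\mathcal A|$ completes the proof. ∎

## Appendix B. Point Location in a Subspace

We use the following form of the Barthe–Forster theorem (Hopkins et al., 2020, Proposition 2.11 of the arXiv version, with $\varepsilon=\frac12$). Let $A$ be a nonempty finite set of nonzero vectors in a real space of dimension $m$. For some $j\ge1$, there is a $j$-dimensional subspace that contains at least a $j/m$ fraction of $A$ and has a basis with the following property. The coordinate vectors $\alpha$ of the members of $A$ in the subspace, scaled to unit length, satisfy

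$$\operatorname{avg}_\alpha\langle\alpha,z\rangle^2\ge\frac{\|z\|^2}{2j}\qquad\text{for all }z\in\mathbb R^j. \tag{7}$$

**Proof of Lemma 8.** The affine functions with linear part in $V$ form a space of dimension $m\le\Delta+1$. We proceed in rounds. Let $A$ contain one defining function for each hyperplane that meets the current region. Apply the quoted theorem, and let $g=(g_1,\dots,g_j)$ be the resulting basis of affine functions.

Use $j$ splits to find the signs of the $g_i(x)$. Use $j-1$ more to find the index $i^*$ that maximizes $|g_i(x)|$. For each other $i$, use $\lceil\log(8j)\rceil$ bisection steps to determine $|g_i(x)|/|g_{i^*}(x)|$ within $1/(8j)$. Each of these tests asks for the sign of a nonzero affine function with linear part in $V$. Constant tests are skipped.

Each resulting region has a vector $z$ with $\|z\|\ge1$ such that, throughout the region,

$$\left\|\frac{g(x)}{|g_{i^*}(x)|}-z\right\|\le\frac1{8\sqrt j}.$$

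By (7), at least a $1/(4j)$ fraction of the vectors $\alpha$ satisfy $|\langle\alpha,z\rangle|\ge\|z\|/(2\sqrt j)$. The corresponding affine functions do not vanish on the region.

A round therefore has depth $O(m\log(2m))$ and removes at least a $1/(4m)$ fraction of $A$ on every branch. After $O(m\log(2M))$ rounds no hyperplane remains. ∎

## Appendix C. Remarks on the Scope of the Collapse

Theorem 5 ignores a null set in its conclusion, and its hypothesis concerns distributions anywhere in $\mathbb R^n$. Both features are needed.

**Proposition 16.** *Let $n\ge2$.*

1. *There is a concept that admits a tree of depth at most $4$ and loss at most $\frac13$ under every distribution, even one without a density. Yet under some finitely supported distribution, loss below $1/n^2$ requires depth at least $\log n$.*
2. *There is a concept that admits a tree of depth $O(\log n)$ and loss at most $\frac13$ under every distribution on the open unit ball. Yet every tree that equals it almost everywhere on the ball has depth greater than $n/20$.*

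**Proof.** For item 1, let $c$ be the set of vectors with at most one nonzero coordinate. Draw a uniform set $S\subseteq\{1,\dots,n\}$ and a Gaussian vector $g$. With at most four splits, output $0$ exactly when both $\sum_{i\in S}g_ix_i$ and $\sum_{i\notin S}g_ix_i$ are nonzero. This is always correct on $c$, and correct with probability at least $\frac12$ at any other point. Replacing the tree by the constant $0$ with probability $\frac13$ gives error at most $\frac13$ at every point. Averaging gives the first assertion.

Now take the uniform distribution on the points $e_i$ and $(e_i+e_j)/2$ for $i\ne j$. A tree with loss below $1/n^2$ classifies all of them correctly. The inputs that reach a leaf form a convex set, so the $e_i$ reach $n$ different leaves.

For item 2, let $c=\{x:\max_ix_i>0.9\}$. Suppose $\|x\|<1$ and $x_i>0.9$, and draw $s\in\{\pm1\}^n$ uniformly. By symmetry and Chebyshev's inequality,

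$$\Pr\big(\mathrm{sign}\langle s,x\rangle\neq s_i\big)\le\frac{0.19}{2\cdot0.81}<0.12 .$$

The sign thus agrees with $s_i$ with probability above $0.88$, and with any other $s_j$ with probability below $0.62$. By Hoeffding's inequality, $O(\log n)$ independent splits identify $i$ with probability at least $\frac23$. A last split tests whether the candidate coordinate exceeds $0.9$, so points outside $c$ are always rejected. Averaging gives the first assertion.

Now let a tree of depth at most $n/20$ equal $c$ almost everywhere on the ball. Some leaf region $K$ has the origin in its closure, and its label must be $0$. Let $\Pi$ be the orthogonal projection onto the common kernel of the normals of $K$. Its trace is at least $0.95\,n$, so some $u=\Pi e_i$ has $u_i\ge0.95$ and $\|u\|\le1$. For $y\in K$ near the origin, the point $y+0.95\,u$ lies in $K$, in the ball, and in $c$. These three sets are open, so the tree errs on a set of positive measure, a contradiction. ∎

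The best exponent of $d$ in Theorem 5 lies between $2$ and $21$, and we leave it open. We also do not know whether Theorem 13 holds on every convex domain when rules need only be pure within that domain.
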